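\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{A Short Consistency Proof for the Approximate Maximum Likelihood Estimator of Linear Birth-and-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear birth-and-death processes (LBDPs) are often observed at a few unequally spaced times. For such data, Long and Kimmel proposed an approximate maximum likelihood estimator (MLE) of the growth rate. Their main result is that the estimating equation converges, and the estimator is consistent, as the population becomes large. We give a proof in a few lines. The estimator always lies between the smallest and the largest of the growth rates measured over single intervals, and each of these rates converges by the law of large numbers.

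The argument gives almost sure convergence under the exact law of the process. It treats the supercritical, critical and subcritical cases together, and it also proves that the estimator exists.
\end{abstract}

\newpage

\section{Introduction}

Linear birth-death processes (LBDPs) describe populations whose members reproduce and die independently at constant rates $\lambda$ and $\mu$. In applications such as the expansion of mutant cell clones, the quantity of interest is the growth rate $\alpha_0=\lambda-\mu$, and the data are counts $X_1,\dots,X_n$ separated by unequal time intervals $t_1,\dots,t_{n-1}$.

Long and Kimmel \cite{long2025} estimate $\alpha_0$ by the root $\hat\alpha$ of a single equation. Their main result (Theorem 2 and Corollary 2.1 of \cite{long2025}) states that, for large populations, the normalized estimating function $g$ tends to an explicit function $g^*$, and that $\hat\alpha\to\alpha_0$. Their proof establishes a law of large numbers for the counts and an auxiliary theorem on ratios of sums. It then splits $g$ into two parts, finds the limit of each, and infers consistency from the shape of $g^*$.

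In this paper, we obtain consistency directly from the deterministic inequality
\begin{equation}
\label{eq:bracket}
\min_{1\le i<n} a_i\ \le\ \hat\alpha\ \le\ \max_{1\le i<n} a_i,
\qquad\text{where}\quad a_i=\frac{1}{t_i}\log\frac{X_{i+1}}{X_i}.
\end{equation}
It holds because, once the estimating equation is multiplied by its unknown $\alpha$, the $i$th term has the sign of $a_i-\alpha$. The consistency proof thus needs no limiting function, no monotonicity, and no theorem on the convergence of roots. The convergence of $g$ is a separate one-line substitution.

The sign argument is classical. It is the reason why a deviation mean in the sense of Dar\'oczy \cite{daroczy1972} lies between its extreme arguments, and Barczy and P\'ales \cite[Theorem 2.1]{barczy2024} give it for general estimating equations. The contribution here is the observation that it applies to the estimator of \cite{long2025} and yields its consistency at once.

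The proof is in Appendix~\ref{app:main}. Its only inputs are the branching property and mean of an LBDP, the strong law of large numbers, and the intermediate value theorem. Theorems~\ref{thm:dominance} and~\ref{thm:main} and Corollary~\ref{cor:main} are numbered as in \cite{long2025}.

\section{Linear Birth-Death Processes (LBDP)}

\subsection{Definition}
\label{sec:definition}

An LBDP with rates $\lambda,\mu\ge0$ is a Markov chain $X(t)$ on the nonnegative integers that jumps from $k$ to $k+1$ at rate $k\lambda$ and from $k$ to $k-1$ at rate $k\mu$. We use the following standard facts \cite{kendall1948}. Let $Y_1,Y_2,\dots$ be independent copies of the process started from one individual. Then the process started from $N$ individuals can be realized as
\begin{equation}
\label{eq:branching}
X(t)=Y_1(t)+\dots+Y_N(t),\qquad\text{and}\qquad E\,Y_1(t)=e^{\alpha_0t}.
\end{equation}
For $\lambda\ne\mu$, the variance of $Y_1(t)$ is $\sigma^2e^{\alpha_0t}(e^{\alpha_0t}-1)$, where $\sigma^2=(\lambda+\mu)/(\lambda-\mu)$. The main proof does not use the variance.

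\subsection{Estimation of LBDPs}

Keiding \cite{keiding1975} studies the MLE under continuous observation and at equidistant timepoints. Chen and Hyrien \cite{chen2011} consider quasi- and pseudo-likelihood estimators for discretely observed Markov branching processes. Davison, Hautphenne and Kraus \cite{davison2021} develop saddlepoint and Gaussian approximations, and prove consistency of the Gaussian estimator as the number of independent trajectories grows. The setting of \cite{long2025}, which we follow, is a single trajectory with a fixed number of observations and a large population. We know of no proof of its main result other than the original one.

\section{Discretely-Observed LBDP}

\subsection{The Large-Population Limit}

Fix $n\ge2$ and $t_1,\dots,t_{n-1}>0$. Put $T_i=\sum_{j<i}t_j$ and $X_i=X(T_i)$, so that $X_1=N$. Limits are taken as $X_1\to\infty$. Almost sure statements refer to the realization \eqref{eq:branching}. They imply convergence in probability, which does not depend on the realization.

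In \cite{long2025} the limit is written $X_{\min}\to\infty$, with $X_{\min}=\min(X_1,\dots,X_n)$. This is the same regime. Indeed, $X_{\min}\le X_1$, and $X_{\min}/X_1$ almost surely has a positive limit by \eqref{eq:lln} below.

\subsection{Galton-Watson Estimator}

When every $t_i$ equals $\tau$, the MLE of the growth rate is the Galton-Watson estimator \cite{keiding1975}
\begin{equation}
\label{eq:gw}
\frac1\tau\log\frac{X_2+\dots+X_n}{X_1+\dots+X_{n-1}}.
\end{equation}
The number $a_i$ in \eqref{eq:bracket} is this estimator computed from the pair $(X_i,X_{i+1})$ alone.

\section{The Approximate MLE for LBDP}

\subsection{Derivation}

We first recall where the estimating equation of \cite{long2025} comes from. For one interval, write
\[
m=e^{\alpha t_i},\qquad v=\sigma^2m(m-1),\qquad Z=\frac{X_{i+1}-X_im}{\sqrt{X_iv}},\qquad c=\frac{t_i(2m-1)}{2(m-1)}.
\]
The Gaussian log-likelihood of $X_{i+1}$ given $X_i$ is $l=-\frac12\log(2\pi X_iv)-\frac12Z^2$. With $\sigma^2$ held fixed, $\partial l/\partial\alpha=l_1+l_2+l_3$, where
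\begin{equation}
\label{eq:terms}
l_1=t_im\sqrt{X_i/v}\;Z,\qquad l_2=cZ^2,\qquad l_3=-c.
\end{equation}

\begin{theorem}[Dominating term \cite{long2025}]
\label{thm:dominance}
At $\alpha=\alpha_0\ne0$, and conditionally on $X_i$, the ratios $l_2/l_1$ and $l_3/l_1$ tend to $0$ in probability as $X_i\to\infty$.
\end{theorem}

This theorem motivates the estimator but plays no part in the main proof. Summing $l_1$ over the intervals gives $h(\alpha)/\sigma^2$, and the estimating equation of \cite{long2025} is
\begin{equation}
\label{eq:h}
h(\alpha)=\sum_{i=1}^{n-1}\frac{t_i}{e^{\alpha t_i}-1}\left[X_{i+1}-X_ie^{\alpha t_i}\right]=0.
\end{equation}

The weights in \eqref{eq:h} are singular at $\alpha=0$ and change sign there. Both features come from discarding the factor $1/\sigma^2=\alpha/(\lambda+\mu)$. We therefore restore the factor $\alpha$ and work with
\begin{equation}
\label{eq:H}
H(\alpha)=\sum_{i=1}^{n-1}w(\alpha t_i)\left[X_{i+1}-X_ie^{\alpha t_i}\right],
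\qquad w(x)=\frac{x}{e^x-1},\quad w(0)=1.
\end{equation}
The function $w$ is continuous and positive on $\mathbb R$, and $H(\alpha)=\alpha h(\alpha)$ for $\alpha\ne0$.

By an \emph{approximate MLE} $\hat\alpha$ we mean any real root of $H$. The nonzero roots of $H$ are exactly the solutions of \eqref{eq:h}. Since $H(0)=X_n-X_1$, this definition only adds the value $\hat\alpha=0$ when $X_n=X_1$, which agrees with \eqref{eq:gw}.

\subsection{Properties}

\subsubsection{Convergence of the Approximate Estimator}

The next two statements are the main result. They hold for all $\lambda,\mu\ge0$.

\begin{theorem}[Convergence of the estimator equation]
\label{thm:main}
Let $D=\sum_{i=1}^{n-1}t_ie^{\alpha_0T_i}$. Equation \eqref{eq:h} has the same solutions as $g(\alpha)=0$, where
\begin{equation}
\label{eq:g}
g(\alpha)=\frac{1}{X_1D}\left[\sum_{i=1}^{n-1}\frac{t_i}{e^{\alpha t_i}-1}(X_{i+1}-X_i)-\sum_{i=1}^{n-1}t_iX_i\right].
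\end{equation}
Almost surely, as $X_1\to\infty$, we have for all $\alpha\neq0$
\begin{equation}
\label{eq:gstar}
g(\alpha)\to g^*(\alpha)=\frac1D\sum_{i=1}^{n-1}t_ie^{\alpha_0T_i}\,\frac{e^{\alpha_0t_i}-e^{\alpha t_i}}{e^{\alpha t_i}-1}.
\end{equation}
\end{theorem}

The statement in \cite{long2025} prints an extra factor $1/X_1$ in $g^*$. This is a misprint, and the limit reached at the end of the proof there has no such factor.

\begin{corollary}[Convergence of the approximate estimator]
\label{cor:main}
Whenever $X_{\min}>0$, an approximate MLE exists, and every approximate MLE satisfies \eqref{eq:bracket}. Almost surely, $\hat\alpha\to\alpha_0$ as $X_1\to\infty$.
\end{corollary}

In particular, if $\alpha_0\ne0$, then $\hat\alpha$ is eventually nonzero and solves \eqref{eq:h} as written.

\subsubsection{Monotonicity of the Estimation Equation}

Corollary~\ref{cor:main} covers every root, so it does not require uniqueness. The root is nevertheless unique, at every population size.

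\begin{theorem}[Monotonicity of $H(\alpha)$]
\label{thm:monotone}
If $X_1,\dots,X_n$ are nonnegative and not all zero, then $H$ is strictly decreasing on $\mathbb R$.
\end{theorem}

To see this, note that $w$ is strictly decreasing, because $1/w(x)=\int_0^1e^{xs}\,ds$. Since $e^xw(x)=w(-x)$,
\begin{equation}
\label{eq:flux}
H(\alpha)=\sum_{i=1}^{n-1}\left[X_{i+1}\,w(\alpha t_i)-X_i\,w(-\alpha t_i)\right].
\end{equation}
Each summand is strictly decreasing unless $X_i=X_{i+1}=0$, in which case it vanishes. This proves the theorem. The summands have the form of the Scharfetter--Gummel flux for drift-diffusion equations \cite{scharfetter1969}, and these properties of $w$ are well known in that setting.

\subsubsection{Identity to MLE under Equidistant Timepoints}

If every $t_i$ equals $\tau$, the positive weight $w(\alpha\tau)$ factors out of \eqref{eq:H}. The root is then \eqref{eq:gw}, as observed in \cite{long2025}.

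\subsubsection{Robustness to Zero Values}

We have $w(x)\to0$ as $x\to\infty$ and $w(x)\to\infty$ as $x\to-\infty$. Suppose that $X_1+\dots+X_{n-1}$ and $X_2+\dots+X_n$ are both positive. Then \eqref{eq:flux} shows that $H$ decreases from $+\infty$ to $-\infty$. Hence $\hat\alpha$ exists and is unique even if some counts are recorded as zero.

\subsection{Extension to Time-Nonhomogeneous Birth-Death Processes}

Let the rates be continuous functions of time that depend on a parameter $\theta$ with true value $\theta_0$, and put
\[
m_i(\theta)=\exp\int_{T_i}^{T_{i+1}}\left[\lambda(s;\theta)-\mu(s;\theta)\right]ds.
\]
The generalized estimating function of \cite{long2025} has the form
\[
G(\theta)=\sum_{i=1}^{n-1}q_i(\theta)\left[X_{i+1}-X_im_i(\theta)\right]
\]
with nonrandom weights $q_i(\theta)$. The decomposition in \eqref{eq:branching} still holds, now with $E\,Y_1(T_i)=\prod_{j<i}m_j(\theta_0)$ \cite{kendall1948}. By the strong law, $X_i/X_1$ converges to this product. Substitution gives, almost surely,
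\[
\frac{G(\theta)}{X_1}\to\sum_{i=1}^{n-1}q_i(\theta)\left[m_i(\theta_0)-m_i(\theta)\right]\prod_{j<i}m_j(\theta_0).
\]
Up to a nonrandom normalizing constant, this is Theorem 5 of \cite{long2025}.

\section{Discussion}

The approximate MLE is a mean of the single-interval Galton-Watson estimators, and it is consistent because each of them is.

This view removes the step from convergence of $g$ to convergence of its roots, which is left implicit in \cite{long2025}. Pointwise convergence alone does not justify that step. The usual tool \cite[Lemma 5.10]{vandervaart1998} also requires the random function to be monotone, or continuous with a unique zero, and it requires a sign change of the limit at $\alpha_0$. Checking these conditions takes further work, since $g^*$ has a pole at the origin when $\alpha_0\ne0$. When $\alpha_0=0$, the function $g^*$ is identically $-1$ and has no root at all. Inequality \eqref{eq:bracket} locates every root on the real line without these checks and without separating cases.

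Like \cite{long2025}, we keep the observation times fixed. The bound \eqref{eq:bracket} is governed by the least informative interval, so it is not suited to designs whose intervals shrink rapidly as the population grows.

\newpage

\section{Appendix}

\subsection{Proof for Theorem \ref{thm:dominance}}

This is the scaling argument of \cite{long2025}, with the central limit theorem in place of exact normality. By \eqref{eq:terms}, with $\kappa=c\sqrt v/(t_im)$,
\[
\frac{l_2}{l_1}=\frac{\kappa Z}{\sqrt{X_i}},\qquad \frac{l_3}{l_1}=-\frac{\kappa}{Z\sqrt{X_i}}.
\]
Given $X_i$, the count $X_{i+1}$ is a sum of $X_i$ independent copies of $Y_1(t_i)$. At $\alpha=\alpha_0$ these have mean $m$ and variance $v>0$, so $Z$ converges in law to $N(0,1)$. This limit has no atom at $0$. Hence $P(Z=0)\to0$, and both $Z$ and $1/Z$ are bounded in probability. Both ratios therefore tend to $0$ in probability. \qed

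The condition $\alpha=\alpha_0$ is implicit in the proof in \cite{long2025} and cannot be dropped. In general $l_2/l_1$ tends to $(2m-1)(e^{\alpha_0t_i}-m)/[2m(m-1)]$.

\subsection{Proof for Theorem \ref{thm:main} and Corollary \ref{cor:main}}
\label{app:main}

By \eqref{eq:branching}, $X_i/X_1$ is the average of $X_1$ independent copies of $Y_1(T_i)$. The strong law of large numbers gives, almost surely,
\begin{equation}
\label{eq:lln}
\frac{X_i}{X_1}\to e^{\alpha_0T_i},\qquad i=1,\dots,n.
\end{equation}

\subsubsection{Convergence of \texorpdfstring{$g(\alpha)$}{g(alpha)}}

Since $(X_{i+1}-X_i)-X_i(e^{\alpha t_i}-1)=X_{i+1}-X_ie^{\alpha t_i}$, we have
\[
g(\alpha)=\frac{h(\alpha)}{X_1D}=\frac1D\sum_{i=1}^{n-1}\frac{t_i}{e^{\alpha t_i}-1}\left[\frac{X_{i+1}}{X_1}-\frac{X_i}{X_1}e^{\alpha t_i}\right].
\]
Thus $g$ and $h$ have the same roots. Substituting \eqref{eq:lln}, with $T_{i+1}=T_i+t_i$, gives \eqref{eq:gstar}. \qed

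\subsubsection{Convergence of \texorpdfstring{$\hat\alpha$}{the estimator}}

If $X_{\min}>0$, then $X_{i+1}=X_ie^{a_it_i}$, and \eqref{eq:H} reads
\[
H(\alpha)=\sum_{i=1}^{n-1}w(\alpha t_i)\,X_i\left(e^{a_it_i}-e^{\alpha t_i}\right).
\]
As $w>0$, the $i$th term has the sign of $a_i-\alpha$. So $H(\alpha)>0$ for $\alpha<\min_ia_i$, and $H(\alpha)<0$ for $\alpha>\max_ia_i$. The continuous function $H$ therefore has a root, and every root satisfies \eqref{eq:bracket}.

By \eqref{eq:lln}, almost surely $X_{\min}>0$ for all large $X_1$, and $X_{i+1}/X_i\to e^{\alpha_0t_i}$. Hence every $a_i\to\alpha_0$, and \eqref{eq:bracket} gives $\hat\alpha\to\alpha_0$. \qed

\end{document}
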